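# A short proof of the oracle properties of the adaptive LASSO in multiphase quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciuperca's theorem states that, in a quantile regression with several unknown change-points, the adaptive LASSO locates each change-point up to an error bounded in probability and keeps its oracle properties on every phase. We give a short, self-contained proof. One inequality, comparing the fitted model with the true one, is used twice. It first matches the estimated phases with the true phases, and then gives the rates of the change-points and of the coefficients together. The only tools are Kolmogorov's inequality, the central limit theorem and the convexity lemma. Several conditions on the tuning parameter turn out to be unnecessary, and the same estimates justify a criterion for the number of phases.

## 1. Introduction

Consider the linear model
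$$Y_i=X_i^\top\phi^0+\varepsilon_i,\qquad i=1,\dots,n,$$
with $X_i\in\mathbb R^p$ and errors that need not have any moment. Fix $\tau\in(0,1)$ and let $b^0$ be the unknown $\tau$th quantile of the errors. With $z_i=(1,X_i^\top)^\top$, $\theta=(b,\phi^\top)^\top$ and $e_i=\varepsilon_i-b^0$, the model becomes
$$Y_i=z_i^\top\theta^0+e_i.\tag{1}$$
The quantile loss of a set $J$ of observations is
$$L_J(\theta)=\sum_{i\in J}\rho_\tau(Y_i-z_i^\top\theta),\qquad \rho_\tau(x)=x(\tau-\mathbf 1_{x\le0}).$$

A penalized estimator has the *oracle properties* if it finds the zero coefficients with probability tending to one, and estimates the others with the limit law it would have if the zeros were known. Zou (2006) obtained these properties for least squares by reweighting the LASSO of Tibshirani (1996). Zou and Yuan (2008) and Wu and Liu (2009) treated quantile losses.

When the parameters change at unknown observations, the unpenalized problem was studied by Bai (1998) for the median and by Oka and Qu (2011) for general quantiles. Ciuperca (2013), cited below as [C], added the adaptive LASSO penalty. Her main result is that the change-point errors are $O_{\mathbb P}(1)$ and that the oracle properties hold on each estimated phase (Theorems 3.2 and 3.3 of [C], resting on the one-phase Theorem 2.3). The later papers of Aue et al. (2014) and Lee et al. (2018) also combine segmentation with variable selection, but for different estimators. We know of no other proof for the estimator of [C].

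The proof in [C] localizes the change-points in three stages. It uses grids of about $n^{(p+1)/2}$ cells, high-moment and exponential inequalities, and the Karush–Kuhn–Tucker conditions. It also needs a statement about samples that mix two phases (Remark 2.11 of [C]). That statement is taken by analogy from least squares lemmas of Ciuperca (2014), in whose proof Chen and Nkurunziza (2014) found an error.

Our proof needs none of these ingredients. It rests on three observations.

1. After its linear part is removed, the loss is a sum of nonnegative terms. Cut each phase into $K+1$ fixed blocks, where $K$ is the number of changes. One block escapes all the estimated change-points. So the nonlinear part needs a bound uniform in the parameter only on finitely many deterministic blocks.
2. The errors in the change-points and in the coefficients can be bounded together. No preliminary rate for the change-points is required.
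3. The one-phase theorem is unaffected by a perturbation of the loss with Lipschitz constant $o_{\mathbb P}(\sqrt n)$. A bounded number of misplaced observations is such a perturbation.

The other ideas are classical. The decomposition of the loss is Knight's (1998), and the use of convexity follows Pollard (1991) and Hjort and Pollard (1993). Summing a contrast over the intersections of true and estimated phases, with a maximal inequality of Hájek–Rényi type, appears in Lavielle (1999) and Lavielle and Moulines (2000). Proving sparsity by setting coordinates to zero and comparing objective values follows Fan and Li (2001).

**Notation.** The design is deterministic and may depend on $n$. The dimension, the number of phases, the true parameters and the error laws are fixed. The letters $c,C$ stand for positive constants independent of $n$. We write $\|\cdot\|$ for the Euclidean norm, $|J|$ for cardinality, and $\Gamma_J=|J|^{-1}\sum_{i\in J}z_iz_i^\top$. Coordinates of $\mathbb R^{p+1}$ are numbered from $0$. For an index set $\mathcal S$, $v_{\mathcal S}$ is a subvector and $\Sigma[\mathcal S]$ a principal submatrix. Put $\mathcal A(\theta)=\{j\ge1:\phi_j\ne0\}$. "With probability tending to one" is shortened to w.h.p. In a bound said to hold uniformly, one $O_{\mathbb P}$ or $o_{\mathbb P}$ term serves for all the indices concerned. Since $\rho_\tau$ is 1-Lipschitz, $L_J$ has Lipschitz constant at most $\sum_{i\in J}\|z_i\|$.

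Section 2 treats one phase, Section 3 contains the main result, and Section 4 deals with an unknown number of phases. The proofs are collected in Section 5. The estimators are those of [C], where simulations can be found.

## 2. Adaptive LASSO quantile estimator for one phase

As in [C], the parameters range over a compact set $\Theta$ whose interior contains the true values. Compactness is not used in the proofs for this section; see also Remark 3.5. For $g>0$, define the penalty
$$\pi(\theta',\theta)=\sum_{j=1}^p|\phi'_j|^{-g}|\phi_j|,$$
with $\infty\cdot0=0$. A loss $L$ and a tuning parameter $\lambda>0$ define a pilot estimator and the adaptive LASSO estimator:
$$\tilde\theta\in\arg\min_\Theta L,\qquad \hat\theta\in\arg\min_\Theta\{L+\lambda\pi(\tilde\theta,\cdot)\}.\tag{2}$$
Any measurable choice of minimizers is allowed. Let $I=\{1,\dots,n\}$. We assume the following.

**(H1)** $n^{-1}\max_{i\in I}\|z_i\|^2\to0$ and $\Gamma_I\to\Sigma$, with $\Sigma$ positive definite.

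**(H2)** The $e_i$ are independent, with a common distribution function $F$ such that $F(0)=\tau$ and $F'(0)=f>0$.

Both follow from the assumptions of [C]. There the errors have a continuous positive density near $b^0$, which gives (H2). Assumption (A1) of [C] is (H1) for $X_i$ in place of $z_i$, with limit $\Upsilon$. Assumption (A2) of [C], taken at $b^0$, says that
$$\frac1n\sum_{i=1}^n\int_0^{z_i^\top u}\sqrt n\,[F(v/\sqrt n)-F(0)]\,dv\longrightarrow\frac f2\,u^\top\mathrm{diag}(1,\Upsilon)\,u .$$
By (A1) and (H2), the left side is $\frac f2u^\top\Gamma_Iu+o(1)$. Thus (H1) holds with $\Sigma=\mathrm{diag}(1,\Upsilon)$.

### 2.1. Oracle properties

Put $\mathcal A=\mathcal A(\theta^0)$ and $\mathcal S=\{0\}\cup\mathcal A$.

**Theorem 2.1.** *Assume (H1) and (H2). In (2), let $L=L_I+\Delta$, where $\Delta$ is any random function with Lipschitz constant $o_{\mathbb P}(\sqrt n)$. Let $\lambda$, possibly random, satisfy $n^{-1/2}\lambda\to0$ and $n^{(g-1)/2}\lambda\to\infty$ in probability. Then*

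*(i) $\sqrt n(\hat\theta-\theta^0)_{\mathcal S}\xrightarrow{\mathcal L}\mathcal N\big(0,\ \tau(1-\tau)f^{-2}\,\Sigma[\mathcal S]^{-1}\big)$;*

*(ii) $\mathbb P[\mathcal A(\hat\theta)=\mathcal A]\to1$.*

Taking $\Delta=0$ and $\Sigma=\mathrm{diag}(1,\Upsilon)$ gives Theorem 2.3 of [C], without its extra condition $n^{g/2-1}\lambda\to\infty$. For related one-phase estimators, that condition is also absent from Wu and Liu (2009) and Ciuperca (2016).

### 2.2. Behavior of the loss process

Integrating the derivative of $s\mapsto\rho_\tau(e_i-s)$ gives Knight's identity:
$$\rho_\tau(e_i-v)-\rho_\tau(e_i)=-\psi_iv+h_i(v),$$
$$\psi_i=\tau-\mathbf 1_{e_i\le0},\qquad h_i(v)=\int_0^v(\mathbf 1_{e_i\le s}-\mathbf 1_{e_i\le0})\,ds .$$
The $\psi_i$ are independent and centered, with variance $\tau(1-\tau)$. Each $h_i$ is convex, and
$$0\le h_i(v)\le|v|\,\mathbf 1_{|e_i|\le|v|}.\tag{3}$$
For an interval $J$, set $W_J=\sum_{i\in J}\psi_iz_i$ and $H_J(u)=\sum_{i\in J}h_i(z_i^\top u)$. Then
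$$R_J(u):=L_J(\theta^0+u)-L_J(\theta^0)=H_J(u)-W_J^\top u.\tag{4}$$
By (3), $H_J(u)$ is nonnegative and increases with $J$. Each $W_J$ is a difference of two partial sums, and $\sum_i\|z_i\|^2=O(n)$. Kolmogorov's inequality, applied to each coordinate, therefore gives
$$W^*:=\max_J\|W_J\|=O_{\mathbb P}(\sqrt n).\tag{5}$$

The first lemma describes $H_B$ on one deterministic interval $B$, at a scale $t$.

**Lemma 2.2.** *Assume (H2). Let $B$ be a deterministic interval of length $m$ such that the eigenvalues of $\Gamma_B$ eventually lie in a fixed interval $[\kappa,C]$, with $\kappa>0$. Let $t=t_n>0$ satisfy $\liminf mt^2>0$ and*
$$\frac1m\sum_{i\in B}\|z_i\|^2\mathbf 1_{t\|z_i\|>\epsilon}\to0\quad\text{for every }\epsilon>0.\tag{6}$$
*Then:*

*(i) $H_B(tu)/(mt^2)=\frac f2u^\top\Gamma_Bu+o_{\mathbb P}(1)$, uniformly for $u$ in bounded sets;*

*(ii) w.h.p., $H_B(u)\ge\frac{f\kappa}4\,mt\,(\|u\|-t)$ for all $u\in\mathbb R^{p+1}$.*

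By monotonicity, the lower bound passes to every interval containing $B$.

**Lemma 2.3.** *Assume (H1) and (H2). Let $B\subset I$ be a deterministic interval with $|B|\ge\alpha n$ and $\Gamma_B\succeq\kappa\,\mathrm{Id}$ for large $n$, where $\alpha,\kappa>0$ are fixed. Then, uniformly over $u\in\mathbb R^{p+1}$ and over intervals $J$ with $B\subset J\subset I$,*
$$R_J(u)\ge\sqrt n\,\|u\|-O_{\mathbb P}(1).$$

## 3. Adaptive LASSO quantile estimator for several phases

Let $0=l_0^0<l_1^0<\dots<l_{K+1}^0=n$. The $r$th phase is $I_r=\{l_{r-1}^0+1,\dots,l_r^0\}$, of length $N_r$, and
$$Y_i=z_i^\top\theta_r^0+e_i\quad(i\in I_r),\qquad\theta_r^0\ne\theta_{r+1}^0 .$$
A change may thus concern the quantile, the regression coefficients, or both. All the $e_i$ are independent, and their law may depend on the phase. For $J\subset I_r$, definition (4) is used with $\theta_r^0$.

Cut each phase into $K+1$ consecutive *blocks* whose lengths differ by at most one. An *end piece* is a subinterval of a phase containing its first or its last index. We assume the following.

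**(H3)** $N_r/\sqrt n\to\infty$ for each $r$. Each phase satisfies (H1) and (H2), with $N_r,\Sigma_r,f_r$ in place of $n,\Sigma,f$.

**(H4)** There are $\kappa>0$, $m_0$ and a function $\delta$ with $\delta(T)\to0$ as $T\to\infty$, all independent of $n$, such that every block or end piece $J$ satisfies
$$\Gamma_J\succeq\kappa\,\mathrm{Id}\ \text{ if }|J|\ge m_0,\qquad\text{and}\qquad\frac1{|J|}\sum_{i\in J}\|z_i\|^2\mathbf 1_{\|z_i\|>T}\le\delta(T).$$

Since $\|z_i\|\ge1$, these intervals also satisfy
$$\sum_{i\in J}\|z_i\|\le\sum_{i\in J}\|z_i\|^2\le C|J|.\tag{7}$$

The candidates are partitions of $\{1,\dots,n\}$ into consecutive intervals $J_1,\dots,J_{K+1}$. Any family of them containing the true partition may be used, for instance those with all lengths at least $n^a$, $a>1/2$, as in (A3) of [C]. Each segment $J$ has a deterministic tuning parameter $\lambda_J>0$. Write $\lambda_r=\lambda_{I_r}$.

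**(H5)** $\lambda_r=o(\sqrt{N_r})$, and every candidate satisfies $|\lambda_{J_r}-\lambda_r|\le C+\epsilon_n|J_r\triangle I_r|$, for a sequence $\epsilon_n\to0$.

Let $\tilde\theta_J,\hat\theta_J$ be the estimators (2) for $L_J$ and $\lambda_J$. The estimated partition $(\hat I_1,\dots,\hat I_{K+1})$ minimizes
$$\Phi(J_1,\dots,J_{K+1})=\sum_{s=1}^{K+1}\big[L_{J_s}(\hat\theta_{J_s})+\lambda_{J_s}\pi(\tilde\theta_{J_s},\hat\theta_{J_s})\big].$$
Denote its change-points by $\hat l_r$, and put $\hat\theta_r=\hat\theta_{\hat I_r}$ and $\tilde\theta_r=\tilde\theta_{\hat I_r}$.

The next lemma says that a wrong parameter costs a fixed amount per observation.

**Lemma 3.1.** *Assume (H3) and (H4), and fix $u\ne0$. There is $c>0$ such that $R_J(u)\ge c|J|-O_{\mathbb P}(1)$, uniformly over end pieces $J$.*

The following two theorems form the main result. Put $\mathcal A_r=\mathcal A(\theta_r^0)$ and $\mathcal S_r=\{0\}\cup\mathcal A_r$.

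**Theorem 3.2.** *Under (H3)–(H5),*
$$D:=\sum_{r=1}^K|\hat l_r-l_r^0|=O_{\mathbb P}(1),\qquad U:=\sum_{r=1}^{K+1}\sqrt{N_r}\,\|\hat\theta_r-\theta_r^0\|=O_{\mathbb P}(1).$$

**Theorem 3.3.** *Assume (H3)–(H5). Suppose that $|J|^{(g-1)/2}\lambda_J\to\infty$ along every sequence of candidate segments with $|J|\to\infty$. Then, for $r=1,\dots,K+1$:*

*(i) $|\hat I_r|/N_r\to1$ in probability, and*
$$|\hat I_r|^{1/2}(\hat\theta_r-\theta_r^0)_{\mathcal S_r}\xrightarrow{\mathcal L}\mathcal N\big(0,\ \tau(1-\tau)f_r^{-2}\,\Sigma_r[\mathcal S_r]^{-1}\big);$$

*(ii) $\mathbb P[\mathcal A(\hat\theta_r)=\mathcal A(\hat\theta_{I_r})=\mathcal A_r]\to1$.*

**Remark 3.4 (these statements contain Theorems 3.2 and 3.3 of [C]).**

*Design.* Assumption (A1bis) of [C] imposes (A1) on segments whose length tends to infinity, and the proof in [C] applies (A2) on the same segments. As in Section 2, along any such sequence of segments $J$ within a phase, $\max_J\|z_i\|^2/|J|\to0$ and $\Gamma_J$ has a positive definite limit. On the true phases this limit is $\Sigma_r=\mathrm{diag}(1,\Upsilon_r^0)$, which gives the covariance stated in [C]. Together with (A3), we obtain (H3).

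If the eigenvalue bound in (H4) failed, some sequence of segments of growing length would have a singular limit. Moreover, the design is bounded. Indeed, if $\|z_i\|\to\infty$ along a sequence with $i\in I_r$, a subinterval of $I_r$ of length $\min(N_r,\lceil\|z_i\|\rceil)$ containing $i$ would violate the condition on the maximum. Hence (H4) holds. Unlike (A1bis), it also permits unbounded designs.

This segment-by-segment reading of (A1bis) and (A2) cannot be restricted to segments of length at least $n^a$. Take a bounded design, a change in $\phi$, and a common law for the $e_i$. Modify the $\lfloor\log n\rfloor$ regressors after $l_1^0$ so that $z_i^\top(\theta_2^0-\theta_1^0)=0$. No limit over long segments is affected. Yet the data have the same law whether the change occurs at $l_1^0$ or at $l_1^0+\lfloor\log n\rfloor$, so no estimator has error $O_{\mathbb P}(1)$ in both cases.

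*Tuning.* The two theorems of [C] assume that the tuning parameters tend to zero, and then (H5) holds with $\epsilon_n=0$. The simulations of [C] use $\lambda_J=|J|^{2/5}$ instead. This choice is covered too, as is $|J|^\gamma$ for any $0\le\gamma<1/2$, because $|m^\gamma-N^\gamma|\le N^{\gamma-1}|m-N|$. The auxiliary sequence $(c_n)$ of [C] and its conditions $|J|^{1/2}\lambda_J\to\infty$ and $|J|^{g/2-1}\lambda_J\to\infty$ are not needed.

**Remark 3.5.** Under the assumptions of [C], with all candidate segments of length at least $n^a$, both theorems also hold for $\Theta=\mathbb R^{p+1}$. This is checked at the end of Section 5.

## 4. A criterion for the number of phases

Let $\Phi_k$ be the minimum of $\Phi$ over a family of partitions with $k$ change-points. For the true number $k=K$, the family is that of Section 3. The Schwarz-type estimator of [C] is
$$\hat K\in\arg\min_{0\le k\le k_n}\big\{n\log(\Phi_k/n)+G(k)\beta_n\big\}.$$
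We take $K\le k_n=o(\sqrt n)$. The upper bound is automatic when segments have length at least $n^a$.

**Theorem 4.1.** *Assume (H3)–(H5) and $\mathbb E|e_i|<\infty$. Let $\beta_n/\sqrt n\to\infty$ and $\beta_n/\min_rN_r\to0$. Let $G$ be a fixed function with $G(k)-G(K)\ge ck$ for $K<k\le k_n$. Then $\mathbb P[\hat K=K]\to1$.*

The condition on $G$ holds for $G(k)=k$, and for any strictly increasing $G$ when $k_n$ is bounded. It is stronger than the monotonicity asked for in Section 4 of [C], which would allow a constant $G$ and hence no charge for extra phases. On the other hand, we do not need the second moment assumed there.

## 5. Proofs

Besides the Lindeberg central limit theorem, we use two standard results.

**Kolmogorov's inequality.** If $Z_m$ are the partial sums of independent centered variables with finite variances, then $\mathbb P[\max_{m\le M}|Z_m|\ge x]\le\mathrm{Var}(Z_M)/x^2$.

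**Convexity lemma** (Pollard, 1991; Hjort and Pollard, 1993, Lemma 1). If random convex functions on $\mathbb R^{p+1}$ converge in probability at each point to a finite deterministic function, then they converge uniformly on compact sets, in probability.

The theorems are proved first. The proofs of the three lemmas, which do not depend on them, follow.

### 5.1. Proofs of the theorems

**Proof of Theorem 2.1.** Put
$$V(u)=L(\theta^0+u/\sqrt n)-L(\theta^0),\qquad Q(u)=\tfrac f2u^\top\Sigma u,\qquad\xi=W_I/\sqrt n .$$
By (H1) and the central limit theorem, $\xi\xrightarrow{\mathcal L}\mathcal N(0,\tau(1-\tau)\Sigma)$. The function $V$ is the convex function $R_I(u/\sqrt n)$ plus a term that vanishes at $0$ and has Lipschitz constant $o_{\mathbb P}(1)$. Any function of this form has three properties:

- **(a)** $V(u)\ge(1-o_{\mathbb P}(1))\|u\|-O_{\mathbb P}(1)$, uniformly in $u$;
- **(b)** $V(u)=Q(u)-\xi^\top u+o_{\mathbb P}(1)$, uniformly on each ball;
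- **(c)** on each ball, $V$ has Lipschitz constant $O_{\mathbb P}(1)$.

Property (a) follows from Lemma 2.3 with $B=I$. Property (b) follows from Lemma 2.2(i) with $B=I$ and $t=n^{-1/2}$, where (6) holds by (H1). For (c), note that $R_I(u/\sqrt n)$ is uniformly $O_{\mathbb P}(1)$ on each ball, by (b). A convex function bounded in absolute value by $A$ on the ball of radius $M+1$ is $2A$-Lipschitz on the ball of radius $M$, as one sees by extending a chord by one unit.

Let $\tilde u=\sqrt n(\tilde\theta-\theta^0)$. Since $V(\tilde u)\le0$, (a) gives $\tilde u=O_{\mathbb P}(1)$. In the variable $u$, the penalty is
$$\sum_{j=1}^pa_j\,|\sqrt n\,\phi_j^0+u_j|,\qquad a_j=n^{-1/2}\lambda\,|\tilde\phi_j|^{-g}.$$
For $j\in\mathcal A$ we have $a_j\to0$ in probability. For $j\notin\mathcal S$ we have $a_j=n^{(g-1)/2}\lambda|\tilde u_j|^{-g}\to\infty$ in probability.

The terms with $j\in\mathcal A$ thus have Lipschitz constant $o_{\mathbb P}(1)$. Subtract their value at $0$ and absorb them into $V$, which preserves (a)–(c). Then $\hat u=\sqrt n(\hat\theta-\theta^0)$ minimizes
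$$V(u)+\sum_{j\notin\mathcal S}a_j|u_j|$$
over $\sqrt n(\Theta-\theta^0)$, a set that eventually contains any given ball. We compare $\hat u$ with three points.

First, comparison with $0$ gives $V(\hat u)\le0$, so $\hat u=O_{\mathbb P}(1)$ by (a). In particular, w.h.p. $\hat\phi_j\ne0$ for all $j\in\mathcal A$.

Second, let $\bar u$ be $\hat u$ with its coordinates outside $\mathcal S$ set to zero. By (c),
$$\sum_{j\notin\mathcal S}a_j|\hat u_j|\le V(\bar u)-V(\hat u)\le O_{\mathbb P}(1)\sum_{j\notin\mathcal S}|\hat u_j|.$$
These $a_j$ tend to infinity, so w.h.p. $\hat u_j=0$ for all $j\notin\mathcal S$. This proves (ii).

Third, let $u^*$ vanish outside $\mathcal S$, with $u^*_{\mathcal S}=f^{-1}\Sigma[\mathcal S]^{-1}\xi_{\mathcal S}$. Both $\hat u$ and $u^*$ are $O_{\mathbb P}(1)$ and, w.h.p., supported on $\mathcal S$. Completing the square in (b) gives
$$0\ge V(\hat u)-V(u^*)=Q(\hat u-u^*)+o_{\mathbb P}(1).$$
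Hence $\hat u-u^*=o_{\mathbb P}(1)$, which proves (i). ∎

**Proof of Theorem 3.2.** Let $L^0=\sum_i\rho_\tau(e_i)$. The bound (5) holds for the whole sample, for the same reason as before. Take any partition into intervals $J_1,\dots,J_{k+1}$ and any $\theta_1,\dots,\theta_{k+1}\in\Theta$. By (4) and the boundedness of $\Theta$,
$$\sum_sL_{J_s}(\theta_s)-L^0=\sum_{r,s}R_{I_r\cap J_s}(\theta_s-\theta_r^0)\ \ge\ \sum_{r,s}H_{I_r\cap J_s}(\theta_s-\theta_r^0)-C(k+1)W^*.\tag{8}$$

The fitted model does at least as well as the true partition with the true parameters. This gives the basic inequality
$$\sum_{r,s}R_{I_r\cap\hat I_s}(\hat\theta_s-\theta_r^0)\le P^0-\hat P,\tag{9}$$
where
$$P^0=\sum_r\lambda_r\,\pi(\tilde\theta_{I_r},\theta_r^0),\qquad\hat P=\sum_r\lambda_{\hat I_r}\pi(\tilde\theta_r,\hat\theta_r)\ge0 .$$
Lemma 2.3 on the phase $I_r$ gives $\tilde\theta_{I_r}-\theta_r^0=O_{\mathbb P}(N_r^{-1/2})$. The function $\pi(\cdot,\theta_r^0)$ involves only the coordinates in $\mathcal A_r$, so it is smooth near $\theta_r^0$. With $\pi_r=\pi(\theta_r^0,\theta_r^0)$, and since $\lambda_r=o(\sqrt{N_r})$, we get
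$$P^0=\sum_r\lambda_r\pi_r+o_{\mathbb P}(1)=o_{\mathbb P}(\sqrt n).\tag{10}$$

*Step I: matching the phases.* By (8)–(10), each of the nonnegative terms $H_{I_r\cap\hat I_s}(\hat\theta_s-\theta_r^0)$ is $O_{\mathbb P}(\sqrt n)$.

The $K$ estimated change-points cannot split all $K+1$ blocks of $I_r$. So some block of $I_r$ lies inside a single estimated segment $\hat I_{s(r)}$. Apply Lemma 2.2(ii) to each of the $K+1$ blocks of $I_r$, with $t=n^{1/4}/\sqrt{N_r}$. Here $t\to0$ by (H3), and (6) follows from (H4). Since $H_J$ increases with $J$, we obtain
$$N_rt\,\big(\|\hat\theta_{s(r)}-\theta_r^0\|-t\big)\le O_{\mathbb P}(\sqrt n)=O_{\mathbb P}(N_rt^2).$$
Thus $\hat\theta_{s(r)}-\theta_r^0=O_{\mathbb P}(t)=o_{\mathbb P}(1)$.

The map $r\mapsto s(r)$ from $\{1,\dots,K+1\}$ to itself is nondecreasing. Since $\theta_r^0\ne\theta_{r+1}^0$, it is w.h.p. strictly increasing, and hence the identity. Therefore $\hat\theta_r\to\theta_r^0$ in probability, and w.h.p. each $\hat I_r$ contains a block of $I_r$. We work on this event from now on.

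*Step II: the rates.* We bound the left side of (9) again. For the diagonal terms, Lemma 2.3 applied to each block of $I_r$ gives, uniformly in $u$,
$$R_{I_r\cap\hat I_r}(u)\ge\sqrt{N_r}\,\|u\|-O_{\mathbb P}(1).\tag{11}$$

Because $\hat I_r$ meets $I_r$ for every $r$, a nonempty set $J=I_r\cap\hat I_s$ with $s\ne r$ has $s=r\pm1$. It consists of the indices between a true change-point and its estimate. These sets are thus end pieces, and their lengths add up to $D$. For each of them, (7) and Lemma 3.1 give
$$R_J(\hat\theta_s-\theta_r^0)\ge R_J(\theta_s^0-\theta_r^0)-C|J|\,\|\hat\theta_s-\theta_s^0\|\ge(c-o_{\mathbb P}(1))|J|-O_{\mathbb P}(1).$$
Summing in (9), we find
$$U+(c-o_{\mathbb P}(1))D\le P^0-\hat P+O_{\mathbb P}(1).\tag{12}$$
If the tuning parameters are bounded, as in the statements of [C], then $P^0=O_{\mathbb P}(1)$ by (10), and the proof is complete.

*Unbounded tuning parameters.* By (12), it suffices to show that
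$$P^0-\hat P\le O_{\mathbb P}(1)+o(1)(U+D).\tag{13}$$
By (7) and the boundedness of $\Theta$, the indices in $\hat I_r\setminus I_r$ contribute at least $-CD$ to the nonpositive difference $L_{\hat I_r}(\tilde\theta_r)-L_{\hat I_r}(\theta_r^0)$. So (11) gives
$$\sqrt{N_r}\,\|\tilde\theta_r-\theta_r^0\|\le CD+O_{\mathbb P}(1).$$
Next, for all $\theta'$ and $\theta$,
$$\pi(\theta',\theta)\ge\pi_r-C\big(\|\theta'-\theta_r^0\|+\|\theta-\theta_r^0\|\big).$$
Indeed, the terms with $j\notin\mathcal A_r$ are nonnegative, and the others are Lipschitz in a neighborhood of $(\theta_r^0,\theta_r^0)$. Outside that neighborhood the right side is negative if $C$ is large.

Put $q_r=\min\{\pi_r,\pi(\tilde\theta_r,\hat\theta_r)\}$. The last two displays, (H5) and $|\hat I_r\triangle I_r|\le D$ yield
$$\begin{aligned}\lambda_r\pi_r-\lambda_{\hat I_r}\pi(\tilde\theta_r,\hat\theta_r)&\le\lambda_r(\pi_r-q_r)+\pi_r|\lambda_r-\lambda_{\hat I_r}|\\&\le\frac{C\lambda_r}{\sqrt{N_r}}\big(U+D+O_{\mathbb P}(1)\big)+\pi_r(C+\epsilon_nD).\end{aligned}$$
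Summing over $r$ and using (10) gives (13). ∎

**Proof of Theorem 3.3.** We saw in Step II that, w.h.p., $\hat I_r\triangle I_r$ is a union of at most two end pieces, of total length at most $D=O_{\mathbb P}(1)$. Hence $|\hat I_r|/N_r\to1$ in probability. By (7), the function $\Delta=L_{\hat I_r}-L_{I_r}$ has Lipschitz constant $O_{\mathbb P}(1)$.

By (H5), $\lambda_{\hat I_r}=\lambda_r+O_{\mathbb P}(1)=o_{\mathbb P}(\sqrt{N_r})$. By hypothesis, the minimum of $|J|^{(g-1)/2}\lambda_J$ over candidate segments with $|J|\ge N_r/2$ tends to infinity. So $N_r^{(g-1)/2}\lambda_{\hat I_r}\to\infty$ in probability.

Theorem 2.1, applied to the phase $I_r$ with this $\Delta$ and $\lambda=\lambda_{\hat I_r}$, gives the assertions on $\hat\theta_r$. Applied with $\Delta=0$ and $\lambda=\lambda_r$, it gives the assertion on $\hat\theta_{I_r}$. ∎

**Proof of Theorem 4.1.** By (8) and (10), $\Phi_K=L^0+O_{\mathbb P}(\sqrt n)$. On each phase $0<\mathbb E\rho_\tau(e_i)<\infty$, so the law of large numbers gives $cn\le\Phi_K\le Cn$ w.h.p.

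For $K<k\le k_n$, (8) gives $\Phi_k\ge\Phi_K-k\,O_{\mathbb P}(\sqrt n)$, uniformly in $k$. Since $k_n=o(\sqrt n)$, it follows that $n\log(\Phi_k/\Phi_K)\ge-k\,O_{\mathbb P}(\sqrt n)$. This is outweighed by $(G(k)-G(K))\beta_n\ge ck\beta_n$. Hence $\hat K\le K$ w.h.p.

For $k<K$, each phase again has a block that the optimal partition does not split. There are at most $K$ segments, so the chosen blocks of two consecutive phases lie in the same segment. On one of these phases, say $I_r$, the fitted parameter is at distance at least $\frac12\min_s\|\theta_{s+1}^0-\theta_s^0\|$ from $\theta_r^0$.

Apply Lemma 2.2(ii) to all blocks, with $t=(\beta_n/N_r)^{1/2}\to0$ on $I_r$, and put $N=\min_rN_r$. By (8), w.h.p. $\Phi_k-\Phi_K\ge c\sqrt{N\beta_n}$. Since $\sqrt{N\beta_n}=o(n)$, also $n\log(\Phi_k/\Phi_K)\ge c'\sqrt{N\beta_n}$ for some $c'>0$. This is of larger order than $\beta_n$, so $\hat K\ge K$ w.h.p. ∎

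### 5.2. Proofs of the lemmas

Throughout, $\mu(v)=\mathbb Eh_i(v)=\int_0^v(F(s)-\tau)\,ds$. By (H2), $\mu$ is continuous, positive for $v\ne0$, and equivalent to $fv^2/2$ at $0$. Also $\mu(v)\le Cv^2$ for all $v$.

**Proof of Lemma 2.2.** By the properties of $\mu$ and by (3), there is a bounded nondecreasing function $\eta$, with $\eta(x)\to0$ as $x\to0$, such that
$$|\mu(v)-fv^2/2|+\mathbb E[h_i(v)^2]\le v^2\eta(|v|).$$
Fix $u$ and put
$$\eta_n=\frac1m\sum_{i\in B}(z_i^\top u)^2\,\eta(t|z_i^\top u|).$$
Split this sum according to whether $t\|z_i\|\le\epsilon$. By (6), $\eta_n\le C\|u\|^2\eta(\epsilon\|u\|)+o(1)$ for every $\epsilon>0$, so $\eta_n\to0$.

The mean of $H_B(tu)/(mt^2)$ is within $\eta_n$ of $\frac f2u^\top\Gamma_Bu$, and its variance is at most $\eta_n/(mt^2)$. This proves (i) for fixed $u$. Every subsequence has a further subsequence along which $\Gamma_B$ converges, and there the convexity lemma makes the convergence uniform on bounded sets. This proves (i).

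By (i), w.h.p. $H_B(tw)\ge\frac{f\kappa}4mt^2$ for all unit vectors $w$. For $\|u\|\ge t$, convexity and $H_B(0)=0$ then give
$$H_B(u)\ge\frac{\|u\|}t\,H_B\Big(\frac{tu}{\|u\|}\Big)\ge\frac{f\kappa}4\,mt\,\|u\|.$$
For $\|u\|<t$, (ii) holds because $H_B\ge0$. ∎

**Proof of Lemma 2.3.** Put $c=f\kappa\alpha/4$ and let $\epsilon>0$. By (5), there is $M>0$ such that $\mathbb P[W^*>(cM-1)\sqrt n]<\epsilon$ for large $n$. By (H1), Lemma 2.2 applies to $B$ with $t=M/\sqrt n$. Together with $H_B\ge0$, it shows that w.h.p., for all $u$ and all $J\supset B$,
$$H_J(u)\ge H_B(u)\ge cM(\sqrt n\,\|u\|-M).$$
By (4), for large $n$ and with probability at least $1-2\epsilon$, we have $R_J(u)\ge\sqrt n\,\|u\|-cM^2$ for all these $u$ and $J$. ∎

**Proof of Lemma 3.1.** Fix a phase and one of its two ends. Let $J_m$ be the end piece of length $m$ at that end. Choose $T$ with $\delta(T)\le\kappa/2$, and then $c_1>0$ with $\mu(v)\ge c_1v^2$ for $|v|\le T\|u\|$. For $m\ge m_0$, (H4) gives
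$$\mathbb ER_{J_m}(u)=\sum_{i\in J_m}\mu(z_i^\top u)\ge c_1\sum_{i\in J_m}(z_i^\top u)^2\mathbf 1_{\|z_i\|\le T}\ge\tfrac12c_1\kappa\|u\|^2m=:2cm .$$
Hence $\mathbb ER_{J_m}(u)\ge2c(m-m_0)$ for every $m$.

The variables $Z_m=R_{J_m}(u)-\mathbb ER_{J_m}(u)$ are partial sums of independent centered terms. Since $\rho_\tau$ is 1-Lipschitz, (7) gives $\mathrm{Var}(Z_m)\le Cm$. Kolmogorov's inequality on each range $2^k\le m<2^{k+1}$ yields
$$\mathbb P\Big[\max_m(|Z_m|-cm)>x\Big]\le\sum_{k\ge0}\frac{C\,2^{k+1}}{(x+c\,2^k)^2}.$$
The right side does not depend on $n$, and it tends to $0$ as $x\to\infty$ by dominated convergence. So $Z_m\ge-cm-O_{\mathbb P}(1)$ uniformly in $m$. Adding the bound on the mean proves the lemma, as there are only $2K+2$ ends. ∎

**Proof of Remark 3.5.** By the argument of Remark 3.4, the design is bounded and $\Gamma_J\succeq c\,\mathrm{Id}$ for all intervals with $|J|\ge n^a$, when $n$ is large. (Such an interval has at least $|J|/(K+1)$ indices in one phase.) Hence $\sum_{i\in J}|z_i^\top\theta|\ge c|J|\,\|\theta\|$. For any $T>0$ and all real $y,v$,
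$$\rho_\tau(y-v)-\rho_\tau(y)\ge\min(\tau,1-\tau)|v|-2|v|\mathbf 1_{|y|>T}-2T .$$
The $Y_i$ are uniformly tight. By Kolmogorov's inequality, uniformly over intervals $J$,
$$\sum_{i\in J}\mathbf 1_{|Y_i|>T}\le|J|\max_i\mathbb P[|Y_i|>T]+O_{\mathbb P}(\sqrt n).$$
So, for a large fixed $T$, w.h.p.
$$L_J(\theta)-L_J(0)\ge|J|\,(c\|\theta\|-2T)$$
for all $\theta$ and all intervals with $|J|\ge n^a$.

The penalty is nonnegative and vanishes at $0$, so both $\tilde\theta_J$ and $\hat\theta_J$ satisfy $L_J(\theta)\le L_J(0)$. Thus w.h.p. all these estimators lie in one fixed ball, which we enlarge to contain the true values in its interior. They are then also minimizers over that ball, and the compact case applies. ∎

## References

Aue, A., Cheung, R. C. Y., Lee, T. C. M. and Zhong, M. (2014). Segmented model selection in quantile regression using the minimum description length principle. *J. Amer. Statist. Assoc.* 109, 1241–1256.

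Bai, J. (1998). Estimation of multiple-regime regressions with least absolutes deviation. *J. Statist. Plann. Inference* 74, 103–134.

Chen, F. and Nkurunziza, S. (2014). A short note on model selection by LASSO methods in a change-point model. arXiv:1403.1830.

[C] Ciuperca, G. (2013). Adaptive LASSO model selection in a multiphase quantile regression. arXiv:1309.1262; published in *Statistics* 50 (2016). Statement numbers refer to the arXiv version.

Ciuperca, G. (2014). Model selection by LASSO methods in a change-point model. *Statist. Papers* 55, 349–374.

Ciuperca, G. (2016). Adaptive fused LASSO in grouped quantile regression. arXiv:1607.05536.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96, 1348–1360.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Research report; arXiv:1107.3806.

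Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* 26, 755–770.

Lavielle, M. (1999). Detection of multiple changes in a sequence of dependent variables. *Stochastic Process. Appl.* 83, 79–102.

Lavielle, M. and Moulines, E. (2000). Least-squares estimation of an unknown number of shifts in a time series. *J. Time Ser. Anal.* 21, 33–59.

Lee, S., Liao, Y., Seo, M. H. and Shin, Y. (2018). Oracle estimation of a change point in high-dimensional quantile regression. *J. Amer. Statist. Assoc.* 113, 1184–1194.

Oka, T. and Qu, Z. (2011). Estimating structural changes in regression quantiles. *J. Econometrics* 162, 248–267.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7, 186–199.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B* 58, 267–288.

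Wu, Y. and Liu, Y. (2009). Variable selection in quantile regression. *Statist. Sinica* 19, 801–817.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* 101, 1418–1429.

Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. *Ann. Statist.* 36, 1108–1126.
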